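# A FINITE PROCEDURE FOR DETERMINING IF A STATIONARY CONVEX QUADRATIC PROGRAM IS FEASIBLE AND BOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat infinite horizon programs with real states and a free initial state, in which consecutive states satisfy a fixed finite list of convex quadratic inequalities. The objective is the long-run average of a convex quadratic. For rational data, a finite procedure decides feasibility and computes the optimal value exactly. In particular, termination of single-path loops with convex quadratic constraints is decidable over the reals in every dimension. No useful bound on running time is claimed.

---

Our subject is the stationary program

$$
(1)\qquad\begin{cases}V\triangleq\displaystyle\inf_x:\ \limsup_{k\to\infty}\frac1k\sum_{t<k}Q_0(x_t,x_{t+1})\\[2mm]
\text{s/t:}\quad Q_i(x_t,x_{t+1})\le0\qquad i=1,\dots,m,\quad t=0,1,2,\dots\end{cases}
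$$

Each $Q_i$ is a convex polynomial of degree at most two, $x_t\in\mathbb R^n$, and $x_0$ is free. We give a finite procedure which, for rational data, decides whether (1) is feasible, decides whether $V=-\infty$, and computes $V$ when it is finite. We assume no boundedness, interior point or steady state.

Eaves [1], answering Gale, found the value of a one-period quadratic program over a polyhedron by solving linear programs for all large values of a parameter. That device is used here too, although unlike him we need convexity. Infinite horizon programs are classical [2, 3]. If the one-period feasible set is bounded, averaging reduces (1) to a static program, so the difficulty lies in unbounded paths.

For *linear* constraints, feasibility of (1) is nontermination of a linear constraint loop; see the survey [7]. It was decided for affine updates by Tiwari [4] and Braverman [5], and in dimension two by Guilmant, Lefaucheux, Ouaknine and Worrell [6]. Two preprints of December 2026 decide it in all dimensions [8, 9], and [9] shows it NP-complete. I know of no earlier procedure for convex quadratic constraints.

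Such constraints can force behavior that no linear recurrence has. With $\Delta$ the forward difference, take

$$
(2)\qquad\begin{cases}\Delta a=1,\quad \Delta A=2a+1,\quad \Delta B=b/2,\quad \Delta C=c+1\\
(a\pm b)^2\le A\pm2B,\qquad (a\pm c)^2\le A\pm 2C+B.\end{cases}
$$

For large $t$ a solution is $a=t$, $A=t^2+1$, $B=\prod_{0<k<t}(1+\frac1{2k})$, $b=B/t$, $c=\sum_{0<k\le t}1/k$, $C=tc$. In any solution $A-a^2$ is constant, so $b=B/a+O(1/t)$, which gives $B=O(\sqrt t)$. Then $c=C/a+O(t^{-1/2})$ and $\Delta(C/a)=1/t+O(t^{-3/2})$. Thus *every* solution has $c_t=\log t+O(1)$.

The procedure therefore works through the time scales $t,\log t,\log\log t,\dots$. Dividing a solution by its growth and passing to logarithmic time yields another stationary problem of the same kind (Lemmas 1–6). Certain ranks cannot increase in this passage (Lemma 7). Once nothing decreases, a solution can be constructed (Lemmas 8 and 9).

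We begin with notation. A convex quadratic is an affine function plus a sum of squares of linear ones. Bounding each square by a new variable puts the constraints of (1) in the form

$$
(3)\qquad\begin{cases}s=b+G(D)x\\ s_i=0\ \text{ (null rows)},\qquad s_i\ge0\ \text{ (singles)},\qquad g_j\ge y_j^2\ \text{ (pairs)}\end{cases}
$$

with $D=\Delta$. Here $G$ is a real polynomial matrix, $b$ is constant, and the rows of $s$ are partitioned into null rows, singles and pairs $(g_j,y_j)$. Call this system $\Sigma_0$.

All later systems have the form (3), but act on smooth functions of a real time $\tau$, with $D=\Delta$ or $D=\partial=d/d\tau$. Define $\chi$ by $De^{\epsilon\tau}=\chi(\epsilon)e^{\epsilon\tau}$. A *relation* is a polynomial row vector $R$ with $RG=0$.

Singles and pairs are the *inequalities*. The *lead row* of an inequality is $s_i$ or $g_j$, and its *margin* is $s_i$ or $g_j-y_j^2$. To *center* a pair at $p$ is to replace $(g,y)$ by $(g-2py+p^2,\,y-p)$. This preserves the margin, and for constant $p$ it gives an equivalent system. The *abscissa* of $f\ge0$ is the infimum of those $\epsilon$ for which $\int^\infty e^{-\epsilon\tau}f\,d\tau<\infty$.

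We need a weak and a strong notion of solution.

* A *witness* is a smooth $s$ with vanishing null rows and nonnegative margins, such that $R(D)(s-b)$ decays exponentially for every relation $R$, and every lead row has abscissa exactly $0$ under every constant centering.
* A system is *strong* if for each $\delta>0$ there is an $x$, with all derivatives $O(e^{\delta\tau})$, for which eventually the null rows vanish and the margins are at least $e^{-\delta\tau}$.

A pair is *loose* in a witness if $g\ge2y^2$. Its lead row is then at least $g/2$ under any centering.

Order the field $\mathbb R(z)$ by signs near $0^+$, near $0^-$ or near $+\infty$. For disjoint row sets $I\neq\emptyset$ and $J$, the theorems of Gordan and Stiemke give the following alternatives, where $v=G\xi$ with $\xi$ polynomial.

(4a) Either some $v$ has $v_I>0$ and $v_J=0$, or some relation supported on $I\cup J$ has $R_I\ge0$, $R_I\ne0$.

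(4b) Either some $v$ has $v_I\ge0$, $v_I\neq0$ and $v_J=0$, or some relation supported on $I\cup J$ has $R_I>0$.

From the dimensions and degree of $G$ one can compute a bound $\nu$ on the degrees needed in (4) and in Smith decompositions of submatrices of $G$. An object has *bounded size* if its dimensions, degrees and integer parameters are bounded by a computable function of the dimensions and degree of $G$.

Our first step removes exponential growth. A *splitting* of $\Sigma_0$ consists of a constant centering and a rate $\rho_i\in\{0\}\cup[1,\infty]$ for each row. Null rows have rate $0$, and $\rho_g=\rho_y^2$ in each pair. Rows of infinite rate are *fast*, and we require:

(5) For each $M>0$ and all large real $z$, some $v=G(z-1)\xi$ vanishes off the fast rows, is positive on fast singles, and has $v_g>M|v_y|$ on fast pairs.

A splitting defines a block diagonal system $\Sigma_1$ with $D=\Delta$. There is a block for $\rho=1$ and one for each finite rate $\rho>1$ that occurs. The block consists of the rows of $G(\rho(1+z)-1)$ of rate at most $\rho$. Its constant term is $b$ if $\rho=1$ and zero otherwise. Rows of rate $\rho$ keep their roles, and rows of smaller rate are null.

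**Lemma 1:** If $\Sigma_0$ is feasible, then $\Sigma_1$ has a witness for some splitting. If $\Sigma_1$ is strong for some splitting, then $\Sigma_0$ is feasible.

**Proof:** Take a solution. Center each pair at the constant, if there is one, that makes its lead row decay exponentially. Give each lead row the rate $\limsup s_i(t)^{1/t}$, replacing values below $1$ by $0$.

To verify (5), replace each fast pair by the two rows $g\pm My+M^2$, both at least $g/2$. Apply (4a) at $+\infty$, with $I$ the fast rows and $J$ the others. Suppose the relation exists. Write it in powers of the shift, and put $W_t=\sum s_i(t+\deg R_i)$, summed over $i\in I$ with $R_i\ne0$. These $R_i$ have positive leading coefficients, so
$$W_t\le C(W_{t-1}+\dots+W_{t-e})+C^t$$
for some $C,e$ and all large $t$. Hence $W$ grows at most exponentially, a contradiction.

In block $\rho$ take $\rho^{-t}s_i(t)$ on the rows of rate $\rho$, and zero on null rows. Halve the blocks with $\rho>1$, so that their pairs become loose. Interpolating by the integer translates of a smooth partition of unity gives a witness.

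Conversely, the threshold for $z$ in (5) is a semialgebraic function of $M$, hence polynomially bounded [13]. So for some integer $N$ the system in (5) is solvable at $z=M^N$ for all large $M$. By (4a) it has a polynomial solution $\xi(M)=\sum\xi_lM^l$. Put $u_k=2^{3^k}$ and $x^\infty_t=\sum_l\xi_lu_{Nt+l}$. Then $G(\Delta)x^\infty$ vanishes off the fast rows, and its fast lead rows are eventually positive and doubly exponential. On fast pairs $y^2=o(g)$, because $\deg v_g>\deg v_y$.

Add $\sum_\rho\rho^tx^{(\rho)}(t)$, where $(x^{(\rho)})$ solves $\Sigma_1$ with a small $\delta$. Rows of rate $0$ eventually vanish. Any other row of finite rate equals $\rho_i^t$ times the sum of its value in $\Sigma_1$ and an error $O(e^{-ct})$, with $c>0$ independent of $\delta$. All constraints therefore hold eventually, and we discard an initial segment. ⊠

Polynomial growth will be measured against test functions, as in the theory of quasi-asymptotics [14]. Let $\operatorname{ord}f$ be the infimum of those $a$ for which
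$$\int f(Tr)\varphi(r)\,dr=O(T^a)\quad(T\to\infty)\qquad\text{for every }\varphi\in C_c^\infty(0,\infty).$$
Differentiation lowers the order by at least one, and multiplication by $\tau^k$ adds $k$. For $f\ge0$ the order is the abscissa of $\ell\mapsto f(e^\ell)$. If $y^2\le f$, then $\operatorname{ord}y\le\frac12\operatorname{ord}f$.

Write $f\in\mathcal T(A)$ if $f$ and all its derivatives are $O(\tau^A)$. Let $d$ be a polynomial, and let $d_N$ be the Taylor polynomial of $d\circ\chi$ of degree below $N$. For $f\in\mathcal T(A)$, Taylor's formula gives

$$(6)\qquad d(D)f=d_N(\partial)f+\partial^N\tilde f,\qquad \tilde f=O(\tau^A).$$

In particular, $d(D)$ does not raise the order of such an $f$.

**Lemma 2:** Let $d\neq0$ have degree at most $\nu$, let $A\ge0$, and let $f\in\mathcal T(A)$.

a) Some $x\in\mathcal T(A+\nu)$ eventually satisfies $d(D)x=f$.

b) If $\operatorname{ord}(d(D)f-c)\le-M<-\nu-1$ for a constant $c$, then some polynomial $\bar f$ has $d(D)\bar f=c$ and $\operatorname{ord}(f-\bar f)\le\nu-M$.

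**Proof:** For a), cut $f$ off on the left and invert the complex linear factors of $d(D)$ in turn. Integrate, or sum, from the left if the homogeneous solution is bounded, and from infinity otherwise. Each factor costs at most one power of $\tau$. Finally take the real part.

For b), subtract a polynomial so that $c=0$. Let $d\circ\chi$ vanish to order $k\le\nu$ at $0$. By (6), $\operatorname{ord}\partial^kf\le\max(-M,\operatorname{ord}\partial^kf-1)$, so $\operatorname{ord}\partial^kf\le-M$.

Now suppose $\operatorname{ord}\partial h<a<-1$. Differentiating in $T$ shows that $\int h(Tr)\varphi(r)dr=\lambda(\varphi)+O(T^{a+1})$ for a linear functional $\lambda$. Integration by parts gives $\lambda(\varphi)=0$ when $\int\varphi=0$. So $h$ is a constant plus a function of order at most $a+1$. Using this $k$ times produces $\bar f$. The polynomial $d(D)\bar f$ has negative order and therefore vanishes. ⊠

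A witness will always be *prepared* as follows. Replace $s$ by $\int\kappa(r)^2s(\tau+r)\,dr$, where $\kappa\in C_c^\infty(0,1)$ and $\int\kappa^2=1$. By Jensen's inequality this is a witness, and loose pairs stay loose. The new margin of a pair is at least the variance of the averaged values of $y$. Hence Cauchy–Schwarz, as in the Cramér–Rao inequality, gives

$$(7)\qquad (\partial y)^2\le C\,(g-y^2).$$

Let $F_i(\epsilon)=\int_0^\infty e^{-\epsilon\tau}s_i\,d\tau$. In each pair $\epsilon F_y^2\le F_g$. For every relation $R$,

$$(8)\qquad R(\chi(\epsilon))\,\bigl(F(\epsilon)-b/\epsilon\bigr)\ \text{ extends analytically across }\epsilon=0.$$

Call an inequality *faint* if its lead row has $\epsilon F_i(\epsilon)\to0$ as $\epsilon\downarrow0$. At most one constant centering makes a pair faint. Apply it when it exists. For a loose pair the constant can only be $0$.

Put $L^+=4L+2\nu+6$. By the pigeonhole principle there is a bounded integer $L\ge1$ such that no lead row has $L<|\operatorname{ord}|\le L^+$. An inequality is *high* if its lead row has order above $L^+$, *low* if the order is below $-L^+$, and *middle* otherwise. Low inequalities are faint, and high ones are not. Because of the averaging, all rows that are not high lie in $\mathcal T(L+2)$. They also have $F_i=O(\epsilon^{-L-2})$.

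These notions have a finite counterpart. A *frame* of a system consists of a constant centering, disjoint sets of inequalities $H_0,H_1,\dots,H_k$, and polynomial vectors $v^l=G\xi^l$ that vanish on null rows and satisfy two conditions:

* Near $0^-$, $v^0$ is positive on the lead rows of $H_0$.
* For $l\ge1$, $v^l$ is positive near $0^+$ on the lead rows of $H_l$, and vanishes on all other rows outside $H_1\cup\dots\cup H_{l-1}$.

In a frame we call $H_0$ faint and $H_1\cup\dots\cup H_k$ high.

**Lemma 3:** The faint and high inequalities of a prepared witness are those of a frame of bounded size.

**Proof:** Suppose $H_1,\dots,H_{l-1}$ have been found and deleted, and that high inequalities remain. Apply (4b) at $0^+$, with $I$ their lead rows and $J$ all other remaining rows. The first alternative supplies $v^l$ and $H_l$. Under the second, (8) shows that $S=\sum_IF_i$ satisfies
$$\epsilon^\nu S=O\bigl(\epsilon^{-L-2}+\sqrt{S/\epsilon}\bigr).$$
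Then $S=O(\epsilon^{-L-2-2\nu})$, so the rows of $I$ have order below $L^+$, a contradiction.

For $v^0$ we argue in the manner of Pringsheim's theorem. Apply (4a) at $0^-$ to the faint lead rows and the null rows, and suppose the relation exists. With $\eta=-\epsilon$, (8) says that a nonempty sum
$$\sum\eta^{k_i}c_i(\eta)F_i$$
over faint lead rows is meromorphic at $0$, where each $c_i$ is analytic and $c_i(0)>0$.

Let $n_i\le\infty$ be the first index at which the moment $m_{ik}=\int\tau^ks_i/k!$ is infinite. If $n_i$ is finite, then
$$F_i=\sum_{k<n_i}m_{ik}\eta^k+\eta^{n_i}\psi_i,\qquad \psi_i\to+\infty,\quad\eta\psi_i\to0\quad(\eta\uparrow0).$$
The first limit follows from monotone convergence. The second follows from faintness if $n_i=0$, and from dominated convergence otherwise.

Suppose $\min(n_i+k_i)$ is finite. Then the sum of $c_i\psi_i$ over the minimizing $i$ is a meromorphic function plus $O(1)$. But it tends to infinity and is $o(1/\eta)$, which is impossible.

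So all moments are finite. The formal series $W=\sum_ic_i(0)\eta^{k_i}\sum_km_{ik}\eta^k$ has nonnegative coefficients. Coefficientwise it satisfies $W\le A+\eta BW$, for convergent series $A,B$ with nonnegative coefficients. Thus $W\le A/(1-\eta B)$, and $W$ converges near $0$. Some lead row then has negative abscissa, a contradiction. ⊠

Given a frame, a polynomially bounded vector function $s$ *settles* an inequality in any of three cases: the inequality is high; its margin is eventually at least $\tau^{-C}$ for some $C$; or it is faint and its centered rows vanish identically.

**Lemma 4:** Given a frame and $\delta>0$, there is a finite sum $x^\delta$ of exponentials, with exponents in $(-\delta,\delta)$, such that $G(D)x^\delta$ vanishes on null rows and decays on all rows that are not high. Every inequality settled by $s$ eventually has margin at least $e^{-\delta\tau}$ at $s+G(D)x^\delta$.

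Consequently, a system is strong if some $x\in\mathcal T(A)$ makes its null rows vanish and settles all its inequalities.

**Proof:** Take a small $\delta'\in(0,\delta)$. Put $\delta_0=-\delta'$, $\delta_l=3^{-l}\delta'$ for $l\ge1$, and $x^\delta=\sum_l\xi^l(\chi(\delta_l))e^{\delta_l\tau}$.

On $H_l$ with $l\geq 1$, the lead row is asymptotic to a positive multiple of $e^{\delta_l\tau}$, and $y^2$ is of smaller order. The same holds with $l=0$ for a faint inequality on which $s$ vanishes. Other settled margins change by exponentially small amounts. ⊠

We now pass to logarithmic time. A *reduction* of a system $\Sigma$ consists of the following data.

* A frame, and a set of faint inequalities called low. Those neither high nor low are called middle.
* A polynomial vector function $\bar x$ and a polynomial matrix $W$ such that, after the frame's centering, $\beta=b+G(D)\bar x$ and $E=GW$ vanish on null and low rows.
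* Positive integers $L,K$, and a real $a_i$ with $|a_i|\le L+2$ for each middle row, where $a_g=2a_y$ in each pair.
* For each middle pair, either $p_j=0$, or $p_j=c_j\tau^{d_j}$ with $c_j\neq0$ and $d_j$ an integer, $0<|d_j|\le L$. In the latter case the pair is *tracked*.

Center the middle rows of $\beta+E(D)u$ at the $p_j$, and mark the centered rows with a hat. If $D=\Delta$, replace $E(\Delta)$ by $E_N(\partial)$ as in (6), with $N=K+2L+4$. With $\theta=\tau\partial$, the result is $\hat\beta+\hat Eu$, where
$$\hat\beta_i=\sum_\mu\hat\beta_{i\mu}\tau^\mu,\qquad \hat E_i=\sum_{k\le L}\tau^kE_{ik}(\theta)$$
are finite sums over integers.

Let $\Lambda$ be the set of numbers in $[-K,K]$ congruent modulo $1$ to $0$ or to some $a_i$. Substitute

$$(9)\qquad u=\sum_{\lambda\in\Lambda}\tau^\lambda v_\lambda(\ell),\qquad \ell=\log\tau .$$

The coefficient of $\tau^\mu$ in row $i$ is then

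$$(10,i,\mu)\qquad \hat\beta_{i\mu}+\sum_{\lambda\in\Lambda}E_{i,\mu-\lambda}(\partial_\ell+\lambda)\,v_\lambda .$$

The *derived system* $\Sigma^*=(G^*,b^*)$ has time $\ell$, operator $\partial_\ell$ and unknown $v$. Its row $(10,i,a_i)$ takes the name and role of row $i$. The finitely many nontrivial rows $(10,i,\mu)$ with $\mu>a_i$ are null. The matrix $G^*$ is block diagonal according to the class of $\mu$ modulo $1$, and $b^*$ lies in the integer block.

**Lemma 5:** If $\Sigma$ has a witness, it has a reduction of bounded size for which $\Sigma^*$ has a witness. Loose middle pairs remain loose. Each tracked pair either has $a_y=d_j-1$, or is loose in $\Sigma^*$ without having been loose in $\Sigma$.

**Proof:** Prepare the witness, use the frame of Lemma 3, and put $K=2L+\nu+2$.

Apply the Smith form and Lemma 2a to the rows that are not high. This gives $x\in\mathcal T(K)$ with $s=b+G(D)x$ on those rows, up to an exponentially small error.

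Next take the Smith form of the null and low rows, on which $s$ has order at most $-L^+/2$. In the corresponding unimodular coordinates $x$ becomes $(w,u)$. Here $u$ does not enter those rows, and Lemma 2b applies to each component of $w$. Replacing $w$ by its polynomial part defines $\bar x$ and $W$. On the middle rows we obtain
$$\operatorname{ord}\bigl(s-\beta-E(D)u\bigr)\le-2L-3,\qquad u\in\mathcal T(K).$$

Consider a middle pair with $\operatorname{ord}g=2d$. If $d$ is a nonzero integer and centering at some $c\tau^d$ lowers this order, track the pair with that monomial. Otherwise put $p_j=0$. A loose pair is never tracked. For each middle lead row let $a_i=\operatorname{ord}\hat s_i$. Then $\operatorname{ord}\hat s_i\le a_i$ on all middle rows.

A tracked pair has $\operatorname{ord}(y-p_j)<d_j$, so $\operatorname{ord}\partial y=d_j-1$. By (7) its margin has order at least $2d_j-2$. Therefore $d_j-1\le a_y<d_j$, and all $|a_i|\le L+2$. By (6), each row of $\hat s-\hat\beta-\hat Eu$ has order below $a_i$.

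Put $\tilde s_i(\ell)=e^{-a_i\ell}\hat s_i(e^\ell)$, with zero on the null rows of $\Sigma^*$. Given a relation $R$ of $\Sigma^*$, define
$$\mathcal Rf=\sum_{i,\mu}R_{i\mu}(\theta)\,\tau^{-\mu}f_i .$$
Modulo functions of negative order,
$$R(\partial_\ell)\tilde s\equiv\mathcal R\hat s\equiv\mathcal R\hat\beta+\mathcal R\hat Eu .$$
Moreover
$$\mathcal R\hat E=\sum_\lambda\Bigl(\sum_{i,\mu}R_{i\mu}(\theta)E_{i,\mu-\lambda}(\theta+\lambda)\Bigr)\tau^{-\lambda}.$$
The terms with $\lambda\in\Lambda$ vanish because $RG^*=0$. Those with $\lambda<-K$ vanish because $\mu-\lambda>L$. The others have $\lambda>K$, so $\mathcal R\hat Eu$ has negative order.

It follows that $\mathcal R\hat\beta$, a finite sum of powers, has order at most $0$. Its constant term is $R(0)b^*$. Hence $R(\partial_\ell)(\tilde s-b^*)$ has negative order. After $\tilde s$ is averaged in $\ell$ against $\kappa^2$, this residual decays exponentially in $\ell$.

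Now halve all noninteger blocks. The residuals still decay, the margins stay nonnegative, and loose pairs stay loose. Every pair with $a_y\notin\mathbb Z$ becomes loose.

Lead rows have abscissa $0$, and constant centering cannot raise it. Nor can centering lower it. This is clear for a loose pair. A tracked pair with integer $a_y$ has $a_y=d_j-1$, and its margin already has order $2a_y$. For an untracked pair with integer $a_y$, the claim follows from the tracking rule if $a_y\ne0$, and from the preparation if $a_y=0$. ⊠

**Lemma 6:** If $\Sigma^*$ is strong for some reduction, then $\Sigma$ is strong.

**Proof:** Suppose $v$ has all derivatives $O(e^{\delta\ell})$ and $s^*=b^*+G^*(\partial_\ell)v$ vanishes on null rows. Define $u$ by (9), and put $s=\beta+E(D)u$. Then

$$(11)\qquad \hat s_i=\tau^{a_i}\bigl(s^*_i(\log\tau)+O(\tau^{-\gamma})\bigr),$$

with $\gamma>0$ independent of small $\delta$. Indeed, only finitely many exponents below $a_i$ occur, and the Taylor remainder for $D=\Delta$ is $O(\tau^{-L-3})$.

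If the margins of $s^*$ are at least $e^{-\delta\ell}$ and $2\delta<\gamma$, then $s$ settles the middle inequalities. It vanishes on null and low rows. Apply Lemma 4 to $\bar x+W(D)u$. ⊠

It remains to stop the recursion. Call a set $A$ of non-null rows *closed* if $g_j\in A$ implies $y_j\in A$. Define
$$r(A)=\dim_{\mathbb R(z)}\{v_A:\ v=G\xi\text{ vanishes on null rows}\},$$
where $\xi$ ranges over rational vectors. For closed $A$, constant centering does not change $r(A)$. Write $r^*$ for the same function of $\Sigma^*$.

**Lemma 7:** If $D=\partial$, then $r^*(A)\le\operatorname{rank}E_A\le r(A)$ for every closed set $A$ of middle rows.

**Proof:** The second inequality is immediate. Let $e=\operatorname{rank}E_A$. Since $A$ is closed, the rows of $\hat E_A$ are left combinations of $e$ fixed rows over $\mathbb R[\tau,\tau^{-1},\partial]$. This ring is a noetherian domain, hence an Ore domain [15]. Any $e+1$ of the rows therefore satisfy a nontrivial identity $\sum\mathcal R_i\hat E_i=0$. Write each nonzero $\mathcal R_i$ as $\tau^{k_i}C_i(\theta)$ plus terms with lower powers of $\tau$.

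Let $z$ be real, and let $w=G^*(z)v$ vanish on null rows. For $u=\sum v_\lambda\tau^{\lambda+z}$ we have $\hat E_iu=w_i\tau^{a_i+z}$ plus lower powers. The top power in the identity gives $\sum C_i(a_i+z)w_i=0$, summed over the $i$ that maximize $k_i+a_i$. For all but finitely many $z$ this is a nontrivial dependence among the $e+1$ rows. ⊠

An *outline* for a framed system with $D=\partial$ is a vector $\pi=b+G(\partial)x$, with $x$ polynomial, that satisfies the following after the frame's centering.

* It vanishes on null rows and on faint inequalities.
* For an inequality that is neither high nor faint, the lead row has a positive leading coefficient.
* For a pair that is neither high nor faint, $\deg\pi_g\ge2\deg\pi_y$, and $\pi_g>\pi_y^2$ if $\pi_g$ is constant.

An outline need not satisfy its nonconstant pairs.

**Lemma 8:** If $D=\partial$, the frame of Lemma 3 has an outline of bounded size.

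**Proof:** Ignore the high rows. For a lead row let $n_i\ge0$ be the least integer with $F_i=o(\epsilon^{-n_i-1})$, so that $n_i=0$ exactly for faint inequalities. Put $n_y=\lceil n_g/2\rceil$, and put $n_i=0$ on null rows. Then $f_i(\epsilon)=\epsilon^{n_i}F_i$ is $o(1/\epsilon)$ on every row.

Let $\mathcal K$ be the $\mathbb R(\epsilon)$-space of vectors $\bigl((\epsilon^{n_i}(G\xi+hb)_i)_i,\ \epsilon h\bigr)$. It has a basis that is regular and independent at $0$. Let $\mathcal K_0$ be the span of the values of this basis at $0$.

By (8) and the Smith form, $F-b/\epsilon$ is within $O(1)$ of the range of $G(\epsilon)$. A vector of norm $o(1/\epsilon)$ in the specialization of $\mathcal K$ at $\epsilon$ is within $o(1)$ of $\mathcal K_0$. Therefore, on discarding the coordinates with $n_i=0$, the vector $(f(\epsilon),1)$ is within $o(1)$ of the projection of $\mathcal K_0$.

Let $U$ be the polyhedron of those $w$ with nonnegative lead coordinates for which $(w,1)$ lies in this projection. By Farkas' lemma $U$ is nonempty. Hoffman's bound [11] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence $\operatorname{dist}(f(\epsilon),U)\to0$.

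We claim that some $w\in U$ has all lead coordinates positive, and has $w_g>w_y^2$ whenever $n_g=1$. Otherwise, by the theorem of the alternative for concave functions [12], there are multipliers $\mu\ge0$, not all zero, with
$$\sum\mu_iw_i+\sum\mu_j(w_{g_j}-w_{y_j}^2)\le0\quad\text{on }U.$$
A quadratic bounded above on a nonempty polyhedron attains its maximum [10]. Linearizing at a maximizer gives constants $c_j$ such that
$$\sum\mu_iw_i+\sum\mu_j(w_{g_j}-2c_jw_{y_j}+c_j^2)\le0\quad\text{on }U.$$
At $f(\epsilon)$ every term is nonnegative, so every term tends to $0$. If some $\mu_i>0$, this contradicts the minimality of $n_i$. If some $\mu_j>0$, centering at $c_j$ makes that pair faint, which contradicts the preparation. The claim follows.

Such a $w$ comes from rational $\xi,h$ with $h=1/\epsilon+O(1)$. By the Smith form, $\xi$ can be chosen with a pole of bounded order. Let $x$ be the polynomial whose Laplace transform is the polar part of $\xi$. Then $\pi_i=0$ if $n_i=0$, and otherwise $\pi_i=w_i\tau^{n_i-1}/(n_i-1)!$ plus lower terms. ⊠

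Call a reduction *terminal* if all of the following hold:

* $D=\partial$;
* every tracked pair has $a_y=d_j-1$;
* $r^*(A)=\operatorname{rank}E_A$ for every closed set $A$ of middle rows;
* $\Sigma^*$ has a frame with an outline.

**Lemma 9:** A system with a terminal reduction is strong.

**Proof:** We shall freeze the logarithms in the outline, repair the error this causes, and mix the result with the original outline.

Put $e_\lambda=\tau^\lambda/\Gamma(\lambda+1)$, so that $\partial e_\lambda=e_{\lambda-1}$. As in the method of Frobenius, put $[\lambda,q]=q(\partial/\partial\lambda)e_\lambda$ for a polynomial $q$. This is $\tau^\lambda$ times a polynomial in $\log\tau$, and every such function arises in this way. If $\lambda$ is not a negative integer, that polynomial has the same leading term as $q/\Gamma(\lambda+1)$. If $\lambda$ is a negative integer, it vanishes exactly when $q$ is constant.

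Write $E(z)=\sum E^kz^k$. For a finitely supported family $(\xi_\lambda)_{\lambda\in\mathbb R}$ put $\xi_{i\mu}=\sum_kE_i^k\xi_{\mu+k}$. Then

$$(12)\qquad E_i(\partial)\sum_\lambda\xi_\lambda e_{\lambda+z}=\sum_\mu\xi_{i\mu}e_{\mu+z}.$$

The same rule holds for sums of terms $[\lambda,q_\lambda]$. For $z=0$ it also holds with both sums restricted to $\mathbb N=\{0,1,\dots\}$.

Call a tracked pair *rising* if $d_j>0$ and *falling* if $d_j<0$. For a rising pair, with $d=d_j$,
$$\tau^de_{d-1+z}=P_j(z)e_{2d-1+z},\qquad P_j(z)=(z+d)\cdots(z+2d-1)=\sum_kP_{jk}z^k .$$

*The available repairs.* Let $A$ consist of the middle singles, both rows of the untracked middle pairs, and the $y$ rows of the rising pairs. This set is closed.

Let $X_A$ be the space of vectors $(\xi_{i,a_i})_{i\in A}$, taken over families with $\xi_{i\mu}=0$ for $i\in A$ and $\mu>a_i$. Any $1+\operatorname{rank}E_A$ rows of $E_A$ satisfy a polynomial identity, whose extreme terms give a dependence among the corresponding coordinates of $X_A$. Hence $\dim X_A\le\operatorname{rank}E_A$.

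Put $\bar a_i=2d_j-1$ on the lead rows of tracked pairs, and $\bar a_i=a_i$ on the other middle rows. Call a family *admissible* if $\xi_{i\mu}=0$ for all middle $i$ and all $\mu>\bar a_i$. Let $X$ be the space of vectors
$$\bigl((\xi_{i,a_i})_{i\in A},\ (\xi_{g_j,\,2d_j-1})_{j\text{ rising}}\bigr)$$
given by admissible families.

Take a generic real $z$ and a vector $v$ such that $G^*(z)v$ vanishes on null rows. Write $\sum v_\lambda\tau^{\lambda+z}=\sum\xi_\lambda e_{\lambda+z}$. Since $E_g=\hat E_g+2p_jE_y$, and $a_g=2d_j-2$ on tracked pairs, this family is admissible. Its vector in $X$ has the form
$$\bigl(w,\ (2c_jP_j(z)w_{y_j})_j\bigr),\qquad w\in X_A .$$
These $w$ form a space of dimension $r^*(A)=\operatorname{rank}E_A$, so they fill $X_A$. For fixed $w$, the displayed vector is a polynomial in $z$ that lies in $X$ for generic $z$. Its coefficients therefore lie in $X$:

$$(13)\qquad \bigl(0,\ (2c_jP_{jk}w_{y_j})_j\bigr)\in X\qquad\text{for all }w\in X_A,\ k\ge1 .$$

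*Freezing.* Let $\pi=b^*+G^*(\partial_\ell)v$ be the outline, written in the coordinates (10). Let $u^1=\sum[\lambda,q_\lambda]$ be the corresponding function (9), and put $s^1=\beta+E(\partial)u^1$. By (12),
$$s^1_i=\sum_\mu[\mu,Q_{i\mu}],$$
where $Q_{i\mu}$ is $q_{i\mu}$ plus a constant coming from the polynomial $\beta$.

For $i\in A$, the part of $s_i^1$ with exponents above $a_i$ is either zero or the polynomial $p_j$. So $Q_{i\mu}$ is constant for $\mu>a_i$. For any real $h$ and $k\ge1$, the family of derivatives $(q_\lambda^{(k)}(h))$ thus shows that

$$(14)\qquad \bigl(Q_{i,a_i}^{(k)}(h)\bigr)_{i\in A}\in X_A .$$

Fix a large $h$ and put $u^f=\sum_{\lambda\in\mathbb N}q_\lambda(h)e_\lambda$. The rows of $\beta+E(\partial)u^f$ are $\sum_{\mu\in\mathbb N}Q_{i\mu}(h)e_\mu$.

For a rising pair write $d=d_j$ and $Q=Q_{y_j,d-1}$. Up to terms with lower exponents, Leibniz' rule gives
$$y^1=p_j+[d-1,Q],\qquad g^1=p_j^2+2c_j\Bigl[2d-1,\ \sum_kP_{jk}Q^{(k)}\Bigr].$$
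After freezing, the centered lead row is therefore
$$2c_j\sum_{k\ge1}P_{jk}Q^{(k)}(h)\;e_{2d-1}+O(\tau^{2d-2}).$$
By (13) and (14), some admissible family $\xi$ has zero $A$-coordinates and has exactly these coefficients of $e_{2d-1}$ as its other coordinates. Put
$$u^0=u^f-\sum_{\lambda\in\mathbb N}\xi_\lambda e_\lambda,\qquad s^0=\beta+E(\partial)u^0 .$$

The polynomial $s^0$ vanishes on falling pairs, because there $s^1$ and $\xi$ involve only negative exponents. On every other middle row, decreasing $\gamma$ if necessary,
$$\hat s^0_i=\tau^{a_i}\bigl(\phi_i+O(\tau^{-\gamma})\bigr)$$
for a constant $\phi_i$.

On singles and untracked pairs we know more. If $a_i\notin\mathbb N$, then $\phi_i=0$. If $a_i\in\mathbb N$, then $\phi_i=Q_{i,a_i}(h)/a_i!$. This equals $\pi_i$ when $\pi_i$ is constant. Since $h$ is large, it is positive when $\pi_i$ has a positive leading coefficient.

*Mixing.* For small $\omega>0$ consider $\varpi=\omega\pi+(1-\omega)\phi$ in the frame of $\Sigma^*$, leaving falling pairs aside. It settles the high inequalities and the singles. It also settles each remaining pair on which $\pi$ is not constant, because the degree condition makes the margin tend to infinity.

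Take next an untracked pair that is not high and on which $\pi$ is constant, so that $\pi_g\ge\pi_y^2$. If $\phi=\pi$ on it, it is settled. Otherwise $\phi_y=0$, $\phi_g\ge0$ and $\pi_g>0$, so the margin of $\varpi$ is at least $\omega(1-\omega)\pi_g>0$. Thus $\varpi$ settles everything except possibly some rising pairs on which it is constant.

Apply Lemma 4 to $\Sigma^*$ with a small $\delta$, and let $u^\delta$ be obtained from $x^\delta$ by (9). Put
$$u=\omega u^1+(1-\omega)u^0+u^\delta,\qquad x=\bar x+W(\partial)u .$$
By (11) and its homogeneous version, the middle inequalities of $\Sigma$ behave as follows at $x$.

* Those settled by $\varpi$ have margin at least a power of $\tau$.
* A falling pair has $y\sim\omega p_j$ and $g\sim\omega p_j^2$, so its margin is asymptotic to $\omega(1-\omega)p_j^2$.
* Every remaining pair is rising and has margin at least $-C\tau^{2d_j-2}$.

Finally replace $x(\tau)$ by $\frac12(x(\tau)+x(\tau+T))$. Each margin becomes the mean of its two values, and a pair gains in addition $\frac14(y(\tau+T)-y(\tau))^2$. For a rising pair, $y-p_j$ is a finite combination of terms $\tau^\lambda\log^k\tau$ with $\lambda<d_j$. Its gain is therefore asymptotic to $\frac14(c_jd_jT)^2\tau^{2d_j-2}$.

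For a large fixed $T$, all middle inequalities are settled. Null and low rows still vanish, so Lemma 4 applies. ⊠

We can now assemble the procedure. A *certificate* consists of a splitting of $\Sigma_0$ and successive reductions $\Sigma_{k+1}=\Sigma_k^*$, the last of them terminal, together with the frame and outline of the final system.

**Theorem:** From $m$ and $n$ one can compute a first order formula of ordered fields, in the coefficients of $Q_1,\dots,Q_m$, which for convex $Q_i$ of degree at most two holds exactly when (1) is feasible. If $Q_0$ is also convex of degree at most two and the data are rational, then feasibility of (1) is decidable, $V$ is $+\infty$, $-\infty$ or a real algebraic number, and $V$ can be computed exactly.

**Proof:** A certificate implies feasibility by Lemmas 9, 6 and 1.

Conversely, suppose (1) is feasible. Lemmas 1 and 5 give systems $\Sigma_1,\Sigma_2,\dots$, each with a witness, and $D=\partial$ from $\Sigma_2$ on. Define
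$$\Theta_k=\#\{\text{pairs of }\Sigma_k\text{ that are not loose}\}+\sum_{A\text{ closed}}\bigl(1+r_{\Sigma_k}(A)\bigr).$$
If $\Sigma_0$ has $q$ non-null rows, then $\Theta_2\le q+2^q(q+1)$. By Lemmas 5 and 7, no term increases for $k\ge2$. Hence $\Theta_{k+1}=\Theta_k$ for some $k$ with $2\le k\le\Theta_2+2$.

At that step no inequality is lost, equality holds in Lemma 7, and no pair becomes loose. By Lemma 5 every tracked pair then has $a_y=d_j-1$. Lemmas 3 and 8 give $\Sigma_{k+1}$ a frame and an outline, so the reduction is terminal. There is thus a certificate whose length and size are bounded by a computable function of $m$ and $n$.

Such certificates have finitely many discrete types. A type specifies the dimensions, degrees, integer parameters and row partitions, the ordering of the rates, the integer parts of the $a_i$, and the ordering of their fractional parts together with $0$. Once the type is fixed, the coefficients of every $\Sigma_k$ are polynomials in the remaining real parameters. All conditions on those parameters are first order, including (5), the signs near $0^\pm$ and the ranks. Quantify the parameters and the sum of squares decompositions existentially, and take the disjunction over the types. This is the required formula, and Tarski's procedure [13] decides it.

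To find $V$, adjoin to (1) a state variable $w$ and the convex constraints

$$(15,v)\qquad w_t\ge0,\qquad w_{t+1}-w_t+Q_0(x_t,x_{t+1})\le v .$$

If the enlarged system is feasible, summing over $t$ gives $V\le v$. If $V<v$, then along some feasible path the partial sums of $Q_0-v$ are bounded above, so the enlarged system is feasible.

Quantifier elimination computes the set of $v$ for which it is feasible, as a finite union of intervals with algebraic endpoints. If this set is empty, $V=+\infty$. If it is the whole line, $V=-\infty$. Otherwise $V$ is its left endpoint. ⊠

The proof uses convexity, real states and the freedom of $x_0$ throughout. It makes no claim for nonconvex $Q_i$, or for general convex semialgebraic constraints such as second order cones.
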